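\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4}
\oddsidemargin=\evensidemargin
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Autoregressive process with dependent innovations and an arbitrary copula. The central limit theorem.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper we prove a central limit theorem, at and near the unit root, for the process $Y_t=\phi Y_{t-1}+\xi_t$ in which a fixed copula links $Y_{t-1}$ to $\xi_t$. The copula is arbitrary and the innovations need only have a finite variance. For $\phi=1$ the quantile function of $Y_t$ is $t\theta+\sqrt t\,q+o(\sqrt t)$, where the drift $\theta$ is an isotonic regression and $q$ solves an explicit differential equation. The expansion always holds weakly in $L^2$. It holds in norm when the law of the drift has no singular continuous part, and this restriction cannot be dropped. The limit laws of $(Y_t-\E Y_t)/\sqrt t$ are exactly the centered laws with a finite variance and a locally absolutely continuous quantile function. For martingale innovations we also obtain a functional limit theorem and the limit distribution of the OLS estimator.
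\end{abstract}

\section{Introduction}

In this paper we study the long-run behavior of the process $Y_t=\phi Y_{t-1}+\xi_t$ when the innovations have a common distribution $H$ and all the pairs $(Y_{t-1},\xi_t)$ have the same copula $C$. The law of $Y_t$ is then obtained by iterating the C-convolution of Cherubini et al. (2011), which reduces to the ordinary convolution under independence.

The known asymptotic results rely on closed formulas. When $C$ and $H$ are gaussian, $Y_t$ is gaussian and a scalar recursion gives its variance (Cherubini et al., 2016). Gobbi and Mulinacci (2017a) use this recursion to study mixing and least squares for $|\phi|<1$. At $\phi=1$ the variance stays bounded when the correlation is negative and diverges otherwise (see Gobbi and Mulinacci, 2017b). Gobbi and Mulinacci (2020) consider copulas and margins from one elliptical family, and Gobbi (2016) explores the unit root by simulation. To our knowledge, the basic question has remained open: what replaces the central limit theorem when convolution is replaced by C-convolution? The usual theorems for dependent sequences do not answer it, because the transition at time $t$ depends on the unknown law of $Y_t$.

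We answer this question for every copula and every $H$ with a finite variance. Let $Q_t$ be the quantile function of $Y_t$. Let $m(u)$ and $\sigma^2(u)$ be the mean and the variance of the innovation when the current state has rank $u\in(0,1)$. Theorem \ref{clt} shows that, as $t\to\infty$ and $\phi\to1$ at any relative speed, with $\phi\le1$,
\begin{equation}\label{intro}
Q_t=\alpha_t\theta+\beta_tq+o(\beta_t),\qquad \alpha_t=\sum_{j=0}^{t-1}\phi^j,\quad \beta_t^2=\sum_{j=0}^{t-1}\phi^{2j}.
\end{equation}
Here $\theta$ is the slope of the greatest convex minorant of $u\mapsto\int_0^um$. On each maximal interval $(u_1,u_2)$ where $\theta$ is constant, $q$ is the nondecreasing solution with zero mean of
$$q'(u)\int_u^{u_2}q=\sigma^2(u)\,\one\Big\{\int_0^um=\int_0^u\theta\Big\},$$
and $q=0$ elsewhere. The remainder in (\ref{intro}) is always negligible in the weak topology of $L^2(0,1)$. It is negligible in norm if the law of $\theta$ has no singular continuous part, and we give a counterexample without this condition. No density, smoothness or mixing is assumed. In particular, there is a nondegenerate gaussian limit at scale $\beta_t$ only when both $m$ and $\sigma$ are constant.

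Several ingredients have precedents in other fields. For $\sigma=0$ the recursion is the transport-collapse scheme of Brenier (1984); see Brenier (2009) for the $L^2$ point of view. The existence of the first term in (\ref{intro}) for $\phi=1$ is an instance of the theorem of Pazy (1971) on nonexpansive maps, and the convex minorant is familiar from the Riemann problem for conservation laws. Equilibria and travelling waves for rank-dependent dynamics in continuous time are studied by Jourdain and Malrieu (2008), Jourdain and Reygner (2013) and Stolyar (2023). The equation for $q$ describes the self-similar solutions of a degenerate diffusion equation (see Panov, 2022). Matsumura and Yoshida (2012) prove convergence to rarefactions and diffusive waves for a viscous conservation law whose flux is convex with one affine piece. Non-gaussian limits for some particular nonlinear walks were found by Addario-Berry et al. (2020). Our contribution is the second term of (\ref{intro}) for arbitrary measurable data. Its proof rests on two inequalities, Propositions \ref{revert} and \ref{key}, which identify the part of the variance of the innovations that survives in the limit.

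The plan is the following. Section \ref{sec2} defines the process and the functions $\theta$ and $q$. Section \ref{sec3} deals with the drift. In Section \ref{sec4} we prove the central limit theorem and describe all the limit laws. Section \ref{sec5} studies sample paths and the OLS estimator. Section \ref{sec6} contains some final remarks.

\section{The model}\label{sec2}

Let $C$ be a copula and let $H$ be a distribution function with a finite second moment. Let $(U,\xi)$ be a pair with $\Prob(U\le u,\xi\le x)=C(u,H(x))$. We denote by $\pi_u$ the law of $\xi$ given $U=u$, and by $m(u)$ and $\sigma^2(u)$ its mean and variance.

\begin{definition}\label{model}
Let $0<\phi\le1$. The C-convolution AR(1) process is given by $Y_0=0$ and
$$Y_{t+1}=\phi Y_t+\xi_{t+1},\qquad t\ge0,$$
where $\xi_{t+1}$ has law $\pi_{U_t}$ given $\mathcal F_t=\sigma(Y_s,U_s:s\le t)$. Here
$$U_t=F_t(Y_t-)+U'_t\,\big(F_t(Y_t)-F_t(Y_t-)\big)$$
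is the rank of $Y_t$, $F_t$ is the distribution function of $Y_t$, and $U'_t$ is uniform and independent of all the variables constructed before it.
\end{definition}

The variables $U_t'$ only break ties. The rank $U_t$ is uniform and $Y_t=Q_t(U_t)$ a.s., where $Q_t$ is the quantile function of $Y_t$ (R\"uschendorf, 2009). Hence $(Y_t)_t$ is a Markov process, $(U_t,\xi_{t+1})$ is distributed as $(U,\xi)$, and $C$ is a copula of $(Y_t,\xi_{t+1})$. For gaussian $C$ and $H$ and $\phi<1$ we recover the DIG-AR(1) process of Gobbi and Mulinacci (2017a).

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(0,1)$, and $\mathcal M$ for the cone of its nondecreasing elements. The quantile function of a random variable $X$ is $X^*$, and $\chi_L(x)=\max(-L,\min(x,L))$. We use three classical facts. For square integrable $X$ and $Z$,
\begin{equation}\label{rearr}
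\E[XZ]\le\langle X^*,Z^*\rangle,\qquad \int_0^1|X^*-Z^*|^p\le \E|X-Z|^p\quad(p=1,2).
\end{equation}
For every event $A$ of probability $1-u$ and every $x\in\R$,
\begin{equation}\label{tail}
\E[X;A]\le\int_u^1X^*\le(1-u)x+\E(X-x)^+,
\end{equation}
with equality on the right when $x$ is a $u$-quantile of $X$. Finally, if $f\in L^2(0,1)$ has zero integral and $\int_u^1f\ge0$ for all $u$, then
\begin{equation}\label{ibp}
\langle f,P\rangle=\int_{(0,1)}\Big(\int_u^1f\Big)\,dP(u),\qquad P\in\mathcal M.
\end{equation}
This is Fubini's theorem for $\chi_L\circ P$, followed by monotone convergence.

Put $\mathcal CQ=(Q(U)+\xi)^*$ for $Q\in\mathcal M$. Then
$$Q_{t+1}=\mathcal C(\phi Q_t),\qquad Q_0=0.$$
By (\ref{rearr}), $\mathcal C$ is nonexpansive. For $\phi<1$ the contraction $Q\mapsto\mathcal C(\phi Q)$ has a unique fixed point $Q_\infty=\lim_tQ_t$, which is the stationary quantile function.
\medskip

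Let $\theta$ be the right derivative of the greatest convex minorant of $u\mapsto\int_0^um$ on $[0,1]$, that is, the isotonic regression of $m$. Set
$$G(u)=\int_0^u(m-\theta)\ge0,\qquad \eta=\xi-\theta(U).$$
Then $G$ is continuous and $G(0)=G(1)=0$. On each component of $\{G>0\}$ the function $\theta$ is constant and equal to the average of $m$, while $\theta=m$ a.e. on $\{G=0\}$. In particular $\theta\in\mathcal M$, and (\ref{ibp}) gives
\begin{equation}\label{Gibp}
\langle m-\theta,P\rangle=-\int G\,dP\quad(P\in\mathcal M),\qquad \int G\,d\theta=0.
\end{equation}

Let $\Sigma$ be the support of the measure $d\theta$ in $(0,1)$, so that $G=0$ on $\Sigma$. We call the components of $(0,1)\setminus\Sigma$ the \emph{flat intervals}. We partition $(0,1)$ into
$$S=\{G>0\},\qquad N=\{G=0\}\setminus\Sigma,\qquad D=\{0<\theta'<\infty\},\qquad \Sigma_0=\Sigma\setminus D.$$
One may think of $S$, $N$ and $D$ as the mean reverting, the neutral and the spreading ranks. In the gaussian model with correlation $\rho$, the whole interval is $S$, $N$ or $D$ according as $\rho<0$, $\rho=0$ or $\rho>0$.

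The set $\Sigma_0$ is null when the law of $\theta(U)$ has no singular continuous part. Indeed, $\theta'=0$ a.e. on $\Sigma_0$, the image of $\{\theta'=0\}$ under $\theta$ is Lebesgue null, and $\theta$ takes each value at most twice on $\Sigma$. So $\theta$ maps Lebesgue measure on $\Sigma_0$ to a singular measure without atoms.

We shall also localize. Let $I=(u_1,u_2)$ with $G(u_1)=G(u_2)=0$. Conditioning on $U\in I$ and rescaling $I$ gives another model of the same kind, the \emph{model restricted to $I$}. We keep writing its functions on $I$. Thus $X^{*I}$ is the nondecreasing function on $I$ such that $X^{*I}(U)$ and $X$ have the same law given $U\in I$. A convex minorant does not change on restriction to an interval between two contact points. Hence $m$, $\sigma$, $\theta$ and $S$ in the restricted model are the restrictions of the original ones.

The next proposition constructs the limit profile.

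\begin{proposition}\label{profile}
Let $I=(u_1,u_2)\subset(0,1)$ and let $a\ge0$ be integrable on $I$. There is a unique nondecreasing, locally absolutely continuous $q\in L^2(I)$ such that
\begin{equation}\label{ode}
\int_Iq=0,\qquad q'(u)\int_u^{u_2}q=a(u)\quad\text{for a.e. }u\in I.
\end{equation}
Moreover, $\int_Iq^2=\int_Ia$.
\end{proposition}
\begin{proof}
The equation is invariant under rescaling of $I$, so take $I=(0,1)$. For a solution put $\Psi(u)=\int_u^1q$. This function is concave and vanishes at the endpoints. It is therefore positive inside $I$ unless $q=0$. If $a=0$ a.e., it follows that $q=0$ is the only solution. Assume $\Gamma=\int a>0$. The problem is then to solve $-\Psi''=a/\Psi$ with $\Psi\in H^1_0(0,1)$ positive.

Let $h_\epsilon$ be a primitive of $1/\max(x,\epsilon)$, where $0<\epsilon<\sqrt\Gamma$. The functional $\int(\frac12\psi'^2-a\,h_\epsilon(\psi))$ is convex, continuous and coercive on $H_0^1$. Its minimizer satisfies $-\psi_\epsilon''=a/\max(\psi_\epsilon,\epsilon)$. Multiplying by $\psi_\epsilon$ gives $\int\psi_\epsilon'^2\le\Gamma$, and so $\psi_\epsilon\le\sqrt\Gamma$. Thus $-\psi_\epsilon''\ge a/\sqrt\Gamma$, which bounds $\psi_\epsilon$ from below by a positive concave function independent of $\epsilon$. As $\epsilon\to0$, a subsequence converges uniformly, and weakly in $H^1_0$, to a solution.

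If $\Psi_1$ and $\Psi_2$ are solutions, then $\Psi_1-\Psi_2$ is convex on each component of $\{\Psi_1>\Psi_2\}$ and vanishes at its endpoints. This set is therefore empty, and uniqueness follows by symmetry. Finally, $\|q\|^2=\int\Psi\,dq=\Gamma$ by (\ref{ibp}).
\end{proof}

\begin{definition}\label{defq}
The profile $q$ of the model is the function which vanishes on $\Sigma$ and solves (\ref{ode}) with $a=\sigma^2\one_N$ on each flat interval.
\end{definition}

By Proposition \ref{profile},
\begin{equation}\label{normq}
\|q\|^2=\int_N\sigma^2 .
\end{equation}

\section{The drift}\label{sec3}

The constants in (\ref{intro}) satisfy
$$\alpha_{t+1}=\phi\alpha_t+1,\qquad \beta_{t+1}^2=\phi^2\beta_t^2+1,\qquad \beta_t^2\le\alpha_t\le2\beta_t^2 .$$
In this section and the next, $C$ and $H$ are fixed. A limit ``as $\beta_t\to\infty$'' is taken along any sequence of pairs $(t,\phi)$ with $t\to\infty$ and $\phi\to1$, the choice $\phi\equiv1$ included. Define
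$$R_t=Q_t-\alpha_t\theta,\qquad \Psi_t(u)=\int_u^1R_t,\qquad \ell_t(u)=\int_u^1(Q_{t+1}-\phi Q_t-m).$$
Both $\Psi_t$ and $\ell_t$ vanish at $0$ and $1$. Applying (\ref{tail}) to $X=\phi Q_t(U)+\xi$ and $A=\{U>u\}$ shows that $\ell_t\ge0$. Since $\Psi_{t+1}=\phi\Psi_t+\ell_t-G$, we have
\begin{equation}\label{psi}
\Psi_t(u)=\sum_{s=0}^{t-1}\phi^{t-1-s}\ell_s(u)\ge0\qquad\text{whenever }G(u)=0.
\end{equation}

\begin{proposition}\label{lln}
For all $t$ and $\phi$,
\begin{equation}\label{energy}
\|R_{t+1}\|^2=\phi^2\|R_t\|^2+\E\eta^2-2\phi\int G\,dQ_t-2\alpha_{t+1}\int\ell_t\,d\theta .
\end{equation}
Consequently $\|R_t\|^2\le\beta_t^2\,\E\eta^2$, and $Q_t/\alpha_t\to\theta$ in $L^2$ as $\beta_t\to\infty$.
\end{proposition}
\begin{proof}
Let $X=\phi Q_t(U)+\xi$, so that $X-\alpha_{t+1}\theta(U)=\phi R_t(U)+\eta$. By (\ref{Gibp}),
$$\E\big(X-\alpha_{t+1}\theta(U)\big)^2=\phi^2\|R_t\|^2+\E\eta^2-2\phi\int G\,dQ_t.$$
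Since $\E X^2=\|Q_{t+1}\|^2$, the left side exceeds $\|R_{t+1}\|^2$ by $2\alpha_{t+1}\langle Q_{t+1}-\phi Q_t-m,\theta\rangle$. Together with (\ref{ibp}) this gives (\ref{energy}). The two integrals in (\ref{energy}) are nonnegative, so the bound follows by induction. The last assertion follows from $\alpha_t\ge\beta_t^2$.
\end{proof}

The quantity $\ell_t(u)$ measures the exchange between the ranks below $u$ and those above $u$. At the points of $\Sigma$ the accumulated exchange is negligible.

\begin{proposition}\label{cut}
For every $u\in\Sigma$, $\Psi_t(u)/\beta_t\to0$ as $\beta_t\to\infty$.
\end{proposition}
\begin{proof}
Put $r_s=\|R_s\|^2/\alpha_s$ and $r_0=0$. Dividing (\ref{energy}) by $\alpha_{s+1}\ge\phi\alpha_s$ gives
$$2\int\ell_s\,d\theta\le\phi r_s-r_{s+1}+\E\eta^2/\alpha_{s+1}.$$
Multiply by $\phi^{t-1-s}$, sum, and use (\ref{psi}). We obtain
$$2\int\Psi_t\,d\theta\le\E\eta^2\sum_{s=1}^t\frac{\phi^{t-s}}{\alpha_s}\le\E\eta^2\,(2+\log\alpha_t).$$
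For the last step we used $1/\alpha_s=1-\phi+\phi^s/\alpha_s$ and $\phi^t\le\alpha_s-\alpha_{s-1}$. Hence $\int(\Psi_t/\beta_t)\,d\theta\to0$. The functions $\Psi_t/\beta_t$ are nonnegative on $\Sigma$, and they are equicontinuous because $R_t/\beta_t$ is bounded in $L^2$. Every neighborhood of a point of $\Sigma$ has positive $d\theta$-measure, and the result follows.
\end{proof}

\section{The central limit theorem}\label{sec4}

We first bound from below the two integrals in (\ref{energy}). This gives a sharp upper bound for $\|R_t\|$. We then show that $R_t/\beta_t$ converges weakly to $q$, and compare the norms.

The first proposition says that, up to a telescoping term, the mean reverting ranks absorb all the variance which they produce. Its proof starts by constructing a travelling wave. For a model in continuous time, Stolyar (2023) obtains such a wave by a different argument.

\begin{proposition}\label{revert}
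For every $\delta>0$ there is a bounded $B\in\mathcal M$ such that, for all $t$ and $\phi$,
$$2\phi\int G\,dQ_t+2\langle R_{t+1}-\phi R_t,B\rangle\ge\E[\eta^2;U\in S]-\delta .$$
\end{proposition}
\begin{proof}
Let $J$ be a component of $S$ and put $e_J=\E[\eta^2;U\in J]$. We claim that there is a nondecreasing $P:J\to\R$ such that
\begin{equation}\label{wave}
P(U)+\eta\ \text{ and }\ P(U)\ \text{ have the same law given }U\in J,\qquad 2\int_JG\,dP\le e_J .
\end{equation}
For $0<r<1$ let $P_r$ be the fixed point of the contraction $P\mapsto(rP(U)+\eta)^{*J}$. Taking second moments gives
$$(1-r^2)\int_JP_r^2+2r\int_JG\,dP_r=e_J .$$
Thus $(1-r)P_r\to0$ in $L^2(J)$ as $r\to1$. Fix $u_0\in J$. Since $G$ is continuous and positive on $J$, the functions $P_r-P_r(u_0)$, $r\ge1/2$, are locally uniformly bounded. By Helly's theorem they converge a.e. to some $P$ along a sequence $r\to1$. Given $U\in J$, the variables
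$$P_r(U)-P_r(u_0)+\eta-(1-r)P_r(U)\qquad\text{and}\qquad P_r(U)-P_r(u_0)$$
have the same law. Passing to the limit gives the first part of (\ref{wave}). The second follows from the vague convergence of $dP_r$ to $dP$.

The function $P$ need not be integrable, so we truncate it. Let $B_J=\chi_L\circ P$ on $J$, and extend $B_J$ to $(0,1)$ by its limits at the two ends of $J$. Then $B_J\in\mathcal M$ is bounded and $2\int G\,dB_J\le e_J$. Put
$$\zeta=\big[\chi_L(P(U)+\eta)-\chi_L(P(U))\big]\one_J(U).$$
By (\ref{wave}), $\E\zeta=0$ and $B_J(U)+\zeta$ has quantile function $B_J$. Moreover $|\zeta|\le|\eta|$, and $\zeta\to\eta\one_J(U)$ as $L\to\infty$.

For every nondecreasing Lipschitz function $h$ and every $u$,
$$\E\big[h(P(U)+\eta)-h(P(U));\,U\in J,\ U\le u\big]\ge0 .$$
For bounded $h$ this holds because the two variables have the same law given $U\in J$, and the second takes its lowest values on $\{U\le u\}$. The general case follows by truncating $h$ and using dominated convergence. Applying the inequality to $\chi_L$ and to $x-\chi_L(x)$ yields
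$$0\le\E[\zeta;U\le u]\le G(u)\one_J(u).$$
Hence $\E[Q_t(U)\zeta]\ge-\int_JG\,dQ_t$ by (\ref{ibp}). Also $\E[\xi\zeta]=\E[\eta\zeta]$, because $\theta$ is constant on $J$.

Now apply (\ref{rearr}) to $\phi Q_t(U)+\xi$ and $B_J(U)+\zeta$:
$$\langle Q_{t+1},B_J\rangle\ge\langle\phi Q_t+m,B_J\rangle-\phi\int_JG\,dQ_t+\E[\eta\zeta].$$
By (\ref{Gibp}), $\langle m,B_J\rangle\ge\langle\theta,B_J\rangle-e_J/2$. Therefore
$$2\phi\int_JG\,dQ_t+2\langle R_{t+1}-\phi R_t,B_J\rangle\ge2\E[\eta\zeta]-e_J .$$
The right side does not depend on $t$ or $\phi$, and it tends to $e_J$ as $L\to\infty$. It suffices to take for $B$ the sum of the $B_J$ over a large finite family of components, with $L$ large.
\end{proof}

The second proposition detects the conditional variance $\sigma^2$. It is uniform in $Q$, which matters because we know nothing about the regularity of $Q_t$.

\begin{proposition}\label{key}
Let $P\in\mathcal M$, let $A$ be a Borel subset of $\{0<P'<\infty\}$ and let $\delta>0$. There is a compact set $K\subset A$, on which $\sigma^2/P'$ is continuous and $dP=P'\,du$, with the following property. For every continuous $w:(0,1)\to[0,\infty)$ with $w\ge\sigma^2/P'$ on $K$, there is $\epsilon_0>0$ such that
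\begin{equation}\label{keyineq}
\langle\mathcal CQ-Q-m,P\rangle\ge\epsilon\Big(\int_A\sigma^2-\delta\Big)-\frac{\epsilon^2}2\int w\,d(\mathcal CQ)
\end{equation}
for all $Q\in\mathcal M$ and all $0<\epsilon\le\epsilon_0$.
\end{proposition}
\begin{proof}
By Lusin's theorem there is a compact $K\subset A\cap\{0<\sigma<\infty\}$ with $\int_K\sigma^2>\int_A\sigma^2-\delta$ such that the restrictions to $K$ of $\sigma$, $P'$ and $u\mapsto\pi_u$ are continuous, the last one for weak convergence. We may also require $K$ to be null for the singular part of $dP$. Put
$$\zeta=\kappa\Big(\chi_L(\xi)-\int\chi_L\,d\pi_U\Big)\one_K(U).$$
Choose $\kappa<1$ close to $1$ and $L$ large, so that $\E[\xi\zeta]\ge\int_A\sigma^2-\delta$. We have $|\zeta|\le2L$ and $\E[\zeta\,|\,U]=0$. Since $\chi_L$ is $1$-Lipschitz, $\E[\zeta^2\,|\,U]\le\kappa^2\sigma^2(U)$.

For $v\in K$ and $y\in\R$ let
$$k(v,y)=\E[(\zeta-y)^+\,|\,U=v]-(-y)^+ .$$
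This function is nonnegative and jointly continuous, and it vanishes for $|y|\ge2L$. Its integral in $y$ equals $\frac12\E[\zeta^2\,|\,U=v]$. Let $Z=P(U)+\epsilon\zeta$ and
$$\Lambda_\epsilon(u)=\E(Z-P(u))^+-\E(P(U)-P(u))^+=\epsilon\int_Kk\Big(v,\frac{P(u)-P(v)}\epsilon\Big)dv .$$
We claim that, for all sufficiently small $\epsilon$,
\begin{equation}\label{lambda}
\Lambda_\epsilon(u)\le\frac{\epsilon^2}2w(u)\qquad\text{for every }u\in(0,1).
\end{equation}

Suppose that this fails at points $u_n$ for a sequence $\epsilon_n\to0$. Then the sets
$$K_n=\{v\in K:|P(v)-P(u_n)|\le2L\epsilon_n\}$$
are not empty. Along a subsequence, points chosen in $K_n$ converge to some $v_0\in K$, and so $P(u_n)\to P(v_0)$. As $P$ is monotone and $P'(v_0)>0$, it follows that $u_n\to v_0$ and that $K_n$ shrinks to $v_0$. By continuity there are $\gamma_n\to0$ with
$$\frac{k(v,y)}{P'(v)}\le\frac{k(v_0,y)}{P'(v_0)}+\gamma_n\one_{\{|y|\le2L\}},\qquad v\in K_n,\ y\in\R .$$
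The image of the measure $P'(v)\,dv$ under $P$ is bounded by Lebesgue measure, since the integral of $P'$ over an interval is at most the increment of $P$. Therefore
$$\frac{\Lambda_{\epsilon_n}(u_n)}{\epsilon_n^2}\le\int\frac{k(v_0,y)}{P'(v_0)}\,dy+4L\gamma_n\le\frac{\kappa^2\sigma^2(v_0)}{2P'(v_0)}+4L\gamma_n .$$
The limit of the right side is strictly smaller than $w(v_0)/2=\lim w(u_n)/2$. This contradiction proves (\ref{lambda}).

By (\ref{tail}), $0\le\int_u^1(Z^*-P)\le\Lambda_\epsilon(u)$. Hence (\ref{ibp}) and (\ref{lambda}) give
$$\langle\mathcal CQ,Z^*\rangle\le\langle\mathcal CQ,P\rangle+\frac{\epsilon^2}2\int w\,d(\mathcal CQ).$$
On the other hand, by (\ref{rearr}),
$$\langle\mathcal CQ,Z^*\rangle\ge\E[(Q(U)+\xi)Z]=\langle Q+m,P\rangle+\epsilon\,\E[\xi\zeta].$$
These two inequalities imply (\ref{keyineq}).
\end{proof}

We use Proposition \ref{key} twice. With $P=\theta$ it shows that the spreading ranks also absorb their variance.

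\begin{proposition}\label{upper}
As $\beta_t\to\infty$, $\ \limsup\|R_t\|^2/\beta_t^2\le\int_{N\cup\Sigma_0}\sigma^2$.
\end{proposition}
\begin{proof}
Call the right side $\Gamma$. Since $m=\theta$ a.e. outside $S$,
$$\E\eta^2=\E[\eta^2;U\in S]+\int_D\sigma^2+\Gamma .$$
Fix $\delta>0$ and take $K$ from Proposition \ref{key} with $P=\theta$ and $A=D$. Extend $\sigma^2/\theta'$ from $K$ to a nonnegative continuous function, and cut it off close to $K$. This gives an admissible $w$ with compact support and $\int w\,d\theta\le\int_D\sigma^2+\delta$. For $Q=\phi Q_t$ and $\epsilon=1/\alpha_{t+1}\le\epsilon_0$, inequality (\ref{keyineq}) becomes
$$2\alpha_{t+1}\int\ell_t\,d\theta\ge2\int_D\sigma^2-2\delta-\int w\,d(Q_{t+1}/\alpha_{t+1}).$$
Convergence of monotone functions in $L^2$ implies vague convergence of their Stieltjes measures. By Proposition \ref{lln}, the last integral thus tends to $\int w\,d\theta$. So there are $t_0$ and $\phi_0<1$ such that the left side is at least $\int_D\sigma^2-4\delta$ for $t\ge t_0$ and $\phi\ge\phi_0$.

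Insert this bound and Proposition \ref{revert} in (\ref{energy}). We get
$$\|R_{t+1}\|^2\le\phi^2\|R_t\|^2+\Gamma+5\delta+2\langle R_{t+1}-\phi R_t,B\rangle .$$
In terms of $e_t=\|R_t\|^2-2\langle R_t,B\rangle$ this reads
$$e_{t+1}\le\phi^2e_t+\Gamma+5\delta-2\phi(1-\phi)\langle R_t,B\rangle .$$
We have $\|R_t\|^2\le\beta_t^2\E\eta^2$ and $(1-\phi)\beta_t\le\sqrt{1-\phi}$. After increasing $\phi_0$, the last term is therefore at most $\delta$ in absolute value. Iterating gives $e_t\le|e_{t_0}|+(\Gamma+6\delta)\beta_t^2$. Since $e_{t_0}$ is bounded uniformly in $\phi$ and $\|R_t\|^2=e_t+O(\beta_t)$, the result follows.
\end{proof}

With $P=q$ the same inequality gives the matching lower bound when there is a single flat interval.

\begin{proposition}\label{flat}
If $\theta$ is constant, then $R_t/\beta_t\to q$ in $L^2$ as $\beta_t\to\infty$.
\end{proposition}
\begin{proof}
Subtracting a constant from $\xi$, we may assume $\theta=0$, so that $R_t=Q_t$. Here $\Sigma$ is empty and $q\in\mathcal M$. Put $\Gamma=\|q\|^2=\int_N\sigma^2$. By Proposition \ref{upper}, $\limsup\|Q_t\|^2/\beta_t^2\le\Gamma$. This settles the case $\Gamma=0$. For $\Gamma>0$ it remains to prove that $\liminf x_t/\beta_t\ge\Gamma$, where $x_t=\langle Q_t,q\rangle$.

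Let $\Psi(u)=\int_u^1q$, so that $x_t=\int\Psi\,dQ_t\ge0$. The measure $dq=(\sigma^2\one_N/\Psi)\,du$ is carried by $\{G=0\}$. Hence $\langle m,q\rangle=0$ by (\ref{Gibp}). Apply Proposition \ref{key} with
$$P=q,\qquad A=\{u\in N:q'(u)\Psi(u)=\sigma^2(u)\in(0,\infty)\},\qquad w=\Psi,$$
and $0<\delta<\Gamma/2$. Taking $Q=\phi Q_t$ and $\epsilon=1/\beta_{t+1}$, we obtain, for $\beta_{t+1}$ large,
\begin{equation}\label{rec}
\Big(1+\frac1{2\beta_{t+1}^2}\Big)x_{t+1}\ge\phi x_t+\frac{\Gamma-\delta}{\beta_{t+1}} .
\end{equation}
Since $\phi\beta_t=(\beta_{t+1}^2-1)^{1/2}$,
$$\Big(1+\frac1{2\beta_{t+1}^2}\Big)\beta_{t+1}-\phi\beta_t=\frac{1+o(1)}{\beta_{t+1}} .$$
So there are $t_0$ and $\phi_0<1$ such that, for $t\ge t_0$ and $\phi\ge\phi_0$, (\ref{rec}) holds and $z_t=(\Gamma-2\delta)\beta_t$ satisfies the reverse inequality. It follows that $z_{t+1}-x_{t+1}\le(z_t-x_t)^+$. Hence $x_t\ge z_t-z_{t_0}\ge(\Gamma-2\delta)(\beta_t-\sqrt{t_0})$, and we conclude by letting $\delta\to0$.
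\end{proof}

We can now prove the main result.

\begin{theorem}\label{clt}
Let $C$ be any copula and let $H$ have a finite second moment. Let $(Y_t)_t$ and $q$ be as in Definitions \ref{model} and \ref{defq}. As $t\to\infty$ and $\phi\to1$, with $\phi\le1$,
$$\frac{Q_t-\alpha_t\theta}{\beta_t}\longrightarrow q$$
weakly in $L^2(0,1)$, and in $L^1(I)$ for every flat interval $I$. Moreover,
\begin{equation}\label{strong}
\limsup\Big\|\frac{Q_t-\alpha_t\theta}{\beta_t}-q\Big\|^2\le\int_{\Sigma_0}\sigma^2 .
\end{equation}
In particular, the convergence holds in the norm of $L^2(0,1)$ whenever the law of $\theta(U)$ has no singular continuous part.
\end{theorem}
\begin{proof}
Let $I=(u_1,u_2)$ be a flat interval. Its endpoints belong to $\Sigma\cup\{0,1\}$, so $G$ vanishes there. Let $Q_t^I$ be the quantile functions of the model restricted to $I$. By Proposition \ref{flat}, $(Q_t^I-\alpha_t\theta)/\beta_t\to q$ in $L^2(I)$.

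We compare $Q_t^I$ with $Q_t$. Let $X=\phi Q_t(U)+\xi$ and
$$\Delta(u,y)=\Prob(X^*(U)\le y,\,U\le u)-\Prob(X\le y,\,U\le u).$$
The first probability is $\min(\Prob(X\le y),u)$, so $\Delta\ge0$. By Fubini's theorem,
$$\int\Delta(u,y)\,dy=\E[X-X^*(U);U\le u]=\ell_t(u).$$
The $L^1$ distance between two nondecreasing functions equals the $L^1$ distance between their distribution functions. Hence
$$\|X^*-X^{*I}\|_{L^1(I)}=\int|\Delta(u_2,y)-\Delta(u_1,y)|\,dy\le\ell_t(u_1)+\ell_t(u_2).$$
Now $X^*=Q_{t+1}$, while (\ref{rearr}) gives $\|X^{*I}-Q^I_{t+1}\|_{L^1(I)}\le\phi\|Q_t-Q_t^I\|_{L^1(I)}$. By induction and (\ref{psi}),
$$\|Q_t-Q_t^I\|_{L^1(I)}\le\Psi_t(u_1)+\Psi_t(u_2).$$
The right side is $o(\beta_t)$ by Proposition \ref{cut}. Thus $R_t/\beta_t\to q$ in $L^1(I)$.

It follows that $\Psi_t(u)/\beta_t\to\int_u^1q$ for every $u$. For $u\in\Sigma$ this is Proposition \ref{cut}, because $\int_u^1q=0$ there. For $u$ in a flat interval it follows from the convergence in $L^1(I)$ and the convergence at the endpoint $u_2$. As $R_t/\beta_t$ is bounded in $L^2$, it converges weakly to $q$. Therefore
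$$\limsup\|R_t/\beta_t-q\|^2=\limsup\|R_t\|^2/\beta_t^2-\|q\|^2,$$
and (\ref{strong}) follows from Proposition \ref{upper} and (\ref{normq}).
\end{proof}

Since the relative speed of $t$ and $\phi$ is free, the theorem also applies to the stationary quantile function $Q_\infty$ as $\phi\uparrow1$, with $\alpha_\infty=(1-\phi)^{-1}$ and $\beta_\infty=(1-\phi^2)^{-1/2}$. Since $\mathcal C$ is nonexpansive, it holds for any square integrable initial value. The weak convergence has a direct meaning for risk aggregation. For $\phi=1$ and every copula, the expected shortfall of $Y_t$ at level $u$ is
$$\frac1{1-u}\int_u^1Q_t=\frac t{1-u}\int_u^1\theta+\frac{\sqrt t}{1-u}\int_u^1q+o(\sqrt t).$$

The next proposition states the result in terms of convergence in distribution.

\begin{proposition}\label{laws}
As $\beta_t\to\infty$, the variables $(Y_t-\E Y_t)/\beta_t$ are tight if and only if
\begin{equation}\label{ned}
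\E[\xi\,|\,U\le u]\ge\E\xi\qquad\text{for all }u\in(0,1).
\end{equation}
In that case they converge in distribution to $q(U)$, and their variances converge to $\int_N\sigma^2$. The limit is a nondegenerate gaussian law if and only if $m$ is a.e. constant and $\sigma$ is a.e. a positive constant. As $C$ and $H$ vary, the limits are exactly the centered laws with a finite variance whose quantile function is locally absolutely continuous.
\end{proposition}
\begin{proof}
Condition (\ref{ned}) says that $\theta$ is constant, equal to $\E\xi$. In this case Proposition \ref{flat} applies. Otherwise $(Y_t-\E Y_t)/\alpha_t$ has a nondegenerate limit by Proposition \ref{lln}, and tightness fails because $\alpha_t/\beta_t\to\infty$.

The quantile function of $N(0,c^2)$, $c>0$, solves (\ref{ode}) with $a=c^2$. So this law is the limit exactly when $\sigma^2\one_N=c^2$ a.e. This means that $\sigma=c$ and that the open set $S$ is empty, that is, $m=\theta$.

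Finally, let $q\in\mathcal M$ be centered and locally absolutely continuous. Then $a(u)=q'(u)\int_u^1q$ is nonnegative, and it is integrable by (\ref{ibp}). The model with $\xi=\sqrt{a(U)}\,\varepsilon$, where $\varepsilon$ is standard gaussian and independent of $U$, has profile $q$.
\end{proof}

For example, let $m=0$. The choice $\sigma^2(u)=6u(1-u)$ gives the uniform law on $[-\sqrt3,\sqrt3]$, and $\sigma^2(u)=-\log(1-u)$ gives the centered exponential law. In general $q$ is constant on each component of $S$, so that mean reverting ranks produce atoms in the limit.

It is natural to ask whether the convergence in Theorem \ref{clt} always holds in norm. It does not.

\begin{proposition}\label{cantor}
Let $\phi=1$ and $\xi=m(U)+\varepsilon$, where $m$ is the quantile function of the Cantor distribution and $\varepsilon$ is standard gaussian and independent of $U$. Then $R_t/\sqrt t$ does not converge in norm.
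\end{proposition}
\begin{proof}
In any model with $\phi=1$, the averages $\bar Y_t=Y_t/t$ satisfy
\begin{equation}\label{avg}
\bar Y_t=\theta(U_t)+\frac{R_t(U_t)}t,\qquad \bar Y_{t+1}-\bar Y_t=\frac{\xi_{t+1}-\theta(U_t)}{t+1}-\frac{R_t(U_t)}{t(t+1)} .
\end{equation}
Here $\theta=m$ is strictly increasing, so the weak limit is $q=0$. Suppose that $\|R_t\|=o(\sqrt t)$. By the second identity in (\ref{avg}),
$$\bar Y_{2t}=\bar Y_t+r_t\varepsilon_t+o_{L^2}(t^{-1/2}),$$
where $r_t^2\sim1/(2t)$ and $\varepsilon_t$ is standard gaussian and independent of $\bar Y_t$. Let $d(x)$ be the distance from $x$ to the Cantor set. The first identity gives $\E\,d(\bar Y_{2t})=o(t^{-1/2})$, and hence $\E\,d(\bar Y_t+r_t\varepsilon_t)=o(r_t)$.

However, there is $c>0$ such that every interval of length $r\le1$ contains an interval of length $cr$ on which $d\ge cr$. Thus $\E\,d(x+r\varepsilon)/r$ is bounded away from zero, uniformly in $x$ and $r\le1$. This is a contradiction.
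\end{proof}

\section{Sample paths and the OLS estimator}\label{sec5}

This section is concerned with the trajectories and with the estimator
$$\hat\phi_T=\frac{\sum_{t=2}^TY_tY_{t-1}}{\sum_{t=2}^TY_{t-1}^2}.$$
Gobbi and Mulinacci (2017a) show that it is inconsistent in the gaussian model with $|\phi|<1$ and $\rho\ne0$. At the unit root, a drift which is almost everywhere different from zero restores consistency, whatever the copula.

\begin{proposition}\label{olsdrift}
If $\phi=1$ and $\Prob(\theta(U)=0)=0$, then $T(\hat\phi_T-1)\to3/2$ in probability.
\end{proposition}
\begin{proof}
Fix $s\in(0,1)$ and let $f\in C^2(\R)$ satisfy $0\le f'\le1$, with $f''$ bounded. By (\ref{avg}) and Taylor's formula, $f(\bar Y_T)-f(\bar Y_{[Ts]})$ equals
$$\sum_{t=[Ts]}^{T-1}\frac{f'(\bar Y_t)}{t+1}\Big[\big(\xi_{t+1}-m(U_t)\big)+(m-\theta)(U_t)-\frac{R_t(U_t)}t\Big]+o_{L^1}(1).$$
The first term in the bracket contributes a martingale with variance $O(1/T)$. The third contributes $O(T^{-1/2})$ in $L^2$. Since $Q_t/t\to\theta$ in $L^2$, we get
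$$\limsup_T\E\big|f(\bar Y_T)-f(\bar Y_{[Ts]})\big|\le\log(1/s)\int_Sf'(\theta)\,|m-\theta| .$$
On $S$ the function $\theta$ takes countably many values. Choose $f$ within $1/k$ of the identity and with $f'=0$ at the first $k$ of these values, and let $k\to\infty$. This shows that $\bar Y_T-\bar Y_{[Ts]}\to0$ in $L^1$. The convergence also holds in $L^2$, because the $\bar Y_t^2$ are uniformly integrable by Proposition \ref{lln}. Integrating in $s$ gives
$$T^{-3}\sum_{t=2}^TY_{t-1}^2=\tfrac13\bar Y_T^2+o_{\Prob}(1).$$
On the other hand,
$$T^{-2}\sum_{t=2}^TY_{t-1}\xi_t=\frac1{2T^2}\Big(Y_T^2-\sum_{t=1}^T\xi_t^2\Big)=\tfrac12\bar Y_T^2+o_{\Prob}(1).$$
The limit law of $\bar Y_T$ has no atom at zero, and the result follows.
\end{proof}

Under strict positive dependence the profile $q$ vanishes. The fluctuations of order $\sqrt t$ then appear around a random trend.

\begin{proposition}\label{trend}
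Let $\phi=1$ and let $m$ be nondecreasing with $m'>0$ a.e. There is a uniform variable $U_\infty$ such that $Y_t/t\to m(U_\infty)$ a.s. and
$$\Big(U_\infty,\frac{Y_t-t\,m(U_\infty)}{\sqrt t}\Big)\stackrel{L}{\longrightarrow}\big(U_\infty,\sigma(U_\infty)\,\varepsilon\big),$$
where $\varepsilon$ is standard gaussian and independent of $U_\infty$, and $\stackrel{L}{\longrightarrow}$ stands for convergence in law.
\end{proposition}
\begin{proof}
Here $\theta=m$, and $\|R_t\|=o(\sqrt t)$ by Theorem \ref{clt}. By (\ref{avg}), $\bar Y_t$ is the sum of a martingale bounded in $L^2$ and a series which converges absolutely in $L^2$. So it converges a.s. and in $L^2$, and $m(U_t)$ has the same limit in $L^2$. As $m$ is strictly increasing, $U_t$ converges in probability to a uniform variable $U_\infty$, and the limit of $\bar Y_t$ is $m(U_\infty)$. Approximating $\sigma^2$ in $L^1$ by continuous functions shows that $\sigma^2(U_t)\to\sigma^2(U_\infty)$ in $L^1$. Again by (\ref{avg}),
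$$\sqrt t\,\big(m(U_\infty)-\bar Y_t\big)=\sqrt t\sum_{s=t+1}^{t^2}\frac{\xi_s-m(U_{s-1})}s+o_{L^2}(1).$$
The sum is a martingale array whose $\sigma$-fields $\mathcal F_{t+i}$ increase with $t$. Its conditional variance tends to $\sigma^2(U_\infty)$ in $L^1$. The Lindeberg condition holds because the numerators are identically distributed. Under these conditions Corollary 3.1 in Hall and Heyde (1980) gives stable convergence to $\sigma(U_\infty)\varepsilon$.
\end{proof}

We now turn to martingale innovations, the case used for speculative prices by Cherubini et al. (2011). For the rest of this section assume that
\begin{equation}\label{mart}
m=0\quad\text{and}\quad\sigma>0\qquad\text{a.e.}
\end{equation}
Let $\mu$ be the law of $q(U)$, let $F$ be its distribution function, and put $v=\sigma^2\circ F$. The function $q$ is locally absolutely continuous with $q'>0$ a.e. Hence $\mu$ has a density $f$, which is a.e. positive on the open interval $O=q((0,1))$, and (\ref{ode}) becomes
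\begin{equation}\label{stein}
v(x)f(x)=\omega(x)\quad\text{a.e. on }O,\qquad\text{where }\ \omega(x)=\int_x^\infty yf(y)\,dy .
\end{equation}
Thus $\sigma^2\circ F$ is the Stein kernel of the limit law (Stein, 1986).

The coefficient $v$ is only measurable, so the uniqueness of the associated diffusion needs a proof. We use a resolvent argument of the kind familiar in the $L^1$-uniqueness theory of diffusion operators (see Eberle, 1999).

\begin{proposition}\label{unique}
There is at most one law of a continuous process $(X_\tau)_{\tau\in\R}$ such that $X_\tau\sim\mu$ for every $\tau$ and, in the weak sense,
\begin{equation}\label{sde}
dX_\tau=-\tfrac12X_\tau\,d\tau+\sqrt{v(X_\tau)}\,dW_\tau .
\end{equation}
In particular, such a process is stationary.
\end{proposition}
\begin{proof}
Let $h$ be bounded and continuous, let $\lambda>0$, and let $O_n$ be compact intervals increasing to $O$. On $O_n$ the function $\omega$ is positive and absolutely continuous. By the Lax--Milgram theorem there is $g_n\in H^1(O_n)$ with
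$$\int_{O_n}\big(\tfrac12\omega g_n'\psi'+\lambda g_n\psi f\big)=\int_{O_n}h\psi f\qquad\text{for all }\psi\in H^1(O_n).$$
Testing with $(\pm g_n-\|h\|_\infty/\lambda)^+$ shows that $\lambda|g_n|\le\|h\|_\infty$. The equation also shows that $g_n'$ is absolutely continuous and vanishes at the ends of $O_n$. Extend $g_n$ to $\R$ by constants. By (\ref{stein}) and $\omega'=-xf$,
$$\lambda g_n-\tfrac12(vg_n''-xg_n')=h_n\qquad\mu\text{-a.e.},$$
where $h_n=h$ on $O_n$ and $h_n=\lambda g_n$ elsewhere.

It\^o's formula holds for functions with an absolutely continuous derivative, by the It\^o--Tanaka and occupation formulas. The stochastic integral is a martingale, since $g_n'$ is bounded and $v\in L^1(\mu)$. So, for every bounded function $\Xi$ of the path up to time $\tau$,
$$\E[\Xi\,g_n(X_\tau)]=\int_0^\infty e^{-\lambda r}\,\E[\Xi\,h_n(X_{\tau+r})]\,dr\longrightarrow\int_0^\infty e^{-\lambda r}\,\E[\Xi\,h(X_{\tau+r})]\,dr .$$
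The convergence holds because $X_{\tau+r}\sim\mu$ and $h_n\to h$ in $L^1(\mu)$. The functions $g_n$ do not depend on the process. By uniqueness of the Laplace transform, the laws at $k$ times determine the laws at $k+1$ times, and we conclude by induction.
\end{proof}

\begin{theorem}\label{fclt}
Assume (\ref{mart}) and let $\phi=1-c/T$ with $c\ge0$. Then the process $X$ of Proposition \ref{unique} exists. Put
$$b_s^2=\int_0^se^{-2cr}dr,\qquad \tau(s)=\int_1^sb_r^{-2}dr,\qquad Z_s=b_sX_{\tau(s)},\quad Z_0=0 .$$
As $T\to\infty$, the process $(T^{-1/2}Y_{[Ts]})_{s\ge0}$ converges in law to $Z$ in $D[0,\infty)$, and
$$T(\hat\phi_T-1)\stackrel{L}{\longrightarrow}\frac{Z_1^2-\int_0^1v(Z_s/b_s)\,ds}{2\int_0^1Z_s^2\,ds}.$$
\end{theorem}
\begin{proof}
Define
$$Z^T_s=\frac{Y_{[Ts]}}{\sqrt T},\qquad M_s^T=\frac1{\sqrt T}\sum_{t=1}^{[Ts]}\xi_t,\qquad A_s^T=\frac1T\sum_{t=0}^{[Ts]-1}\sigma^2(U_t).$$
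Then $M^T$ is a martingale with predictable variation $A^T$, and
$$Z^T_s=M_s^T-c\int_0^{[Ts]/T}Z^T_r\,dr .$$
The variables $\sigma^2(U_t)$ have a common integrable law. Truncating them shows that $(A^T)$ is tight with continuous limit points. This property of the predictable variations implies that $(M^T)$ is tight (Jacod and Shiryaev, 2003, Theorem VI.4.13). Its limit points are continuous, since $T\,\Prob(|\xi|>\delta\sqrt T)\to0$ for every $\delta>0$. By Gronwall's inequality the same holds for $(Z^T)$.

Let $(Z,M,A)$ be the limit of a subsequence, so that $Z_s=M_s-c\int_0^sZ_r\,dr$. For fixed $s$ the variables $(M_s^T)^2$ are uniformly integrable. Indeed, replacing $\xi_{t+1}$ by $\chi_L(\xi_{t+1})-\int\chi_L\,d\pi_{U_t}$ gives martingales bounded in $L^4$, with a mean square error at most $s\,\E(\xi-\chi_L(\xi))^2$. The $A_s^T$ are uniformly integrable as well. Hence $M$ and $M^2-A$ are martingales.

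We now identify $A$. Since $\beta_{[Tr]}^2/T\to b_r^2$, Theorem \ref{clt} gives $Q_{[Tr]}/(b_r\sqrt T)\to q$ in $L^2$ for every $r>0$. Thus $Z_r/b_r\sim\mu$. Moreover, for bounded continuous $\tilde v$,
$$\E\big|\sigma^2(U_{[Tr]})-\tilde v(Z_r^T/b_r)\big|=\int_0^1\Big|\sigma^2-\tilde v\Big(\frac{Q_{[Tr]}}{b_r\sqrt T}\Big)\Big|\longrightarrow\|v-\tilde v\|_{L^1(\mu)} .$$
Integrating in $r$ and passing to the limit in law, we obtain
$$\E\Big|A_s-\int_0^s\tilde v(Z_r/b_r)\,dr\Big|\le s\,\|v-\tilde v\|_{L^1(\mu)} .$$
Letting $\tilde v\to v$ in $L^1(\mu)$ yields $A_s=\int_0^sv(Z_r/b_r)\,dr$.

Since $(b_s^2)'=1-2cb_s^2$,
$$d\Big(\frac{Z_s}{b_s}\Big)=-\frac12\,\frac{Z_s}{b_s}\,\frac{ds}{b_s^2}+\frac{dM_s}{b_s}.$$
The map $\tau$ is a bijection from $(0,\infty)$ onto $\R$. The process defined by $X_{\tau(s)}=Z_s/b_s$ therefore solves (\ref{sde}) and has margins $\mu$. By Proposition \ref{unique} all the limit points have the same law, which proves the functional convergence.

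Finally,
$$T(\hat\phi_T-1)=-c+\frac{\int_0^1Z^T_{s-}\,dM_s^T}{\int_0^1(Z_s^T)^2\,ds}.$$
Stochastic integrals converge jointly with their integrands and integrators when the integrators are martingales bounded in $L^2$ at each time (Kurtz and Protter, 1991, Theorem 2.2). The limit of the denominator is a.s. positive, because $\mu$ has no atoms. It\^o's formula gives $\int_0^1Z\,dM=\frac12(Z_1^2-A_1)+c\int_0^1Z_s^2\,ds$, and the statement follows.
\end{proof}

For $c=0$ the limit is the self-similar martingale $Z_s=\sqrt s\,X_{\log s}$. When $\sigma$ is constant we recover the distribution of Dickey and Fuller (1979) and its local-to-unity version (Chan and Wei, 1987; Phillips, 1987). By Proposition \ref{laws}, this is the only case in which $Z$ is gaussian, although the innovations are always identically distributed martingale differences with a finite variance.

\section{Concluding remarks}\label{sec6}

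The paper determines the first two terms in the growth of an iterated C-convolution, for an arbitrary copula and at any distance from the unit root which tends to zero. Both terms depend on the copula only through the conditional mean and variance of the innovation given the rank. The conditional mean selects the drift and the set of neutral ranks. The conditional variance on that set determines the profile.

Two questions are not settled here. The first is an exact criterion for convergence in norm when the law of the drift has a singular continuous part. The second is a functional limit theorem when neutral and mean reverting ranks coexist in one flat interval. In that case Theorem \ref{clt} gives the marginal laws, which have atoms, but does not describe how the paths enter and leave them.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
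\small
\item Addario-Berry L., Cairns H., Devroye L., Kerriou C., Mitchell R. (2020): ``Hipster random walks'', \emph{Probability Theory and Related Fields}, 178, 437--473.
\item Brenier Y. (1984): ``Averaged multivalued solutions for scalar conservation laws'', \emph{SIAM Journal on Numerical Analysis}, 21, 1013--1037.
\item Brenier Y. (2009): ``$L^2$ formulation of multidimensional scalar conservation laws'', \emph{Archive for Rational Mechanics and Analysis}, 193, 1--19.
\item Chan N.H., Wei C.Z. (1987): ``Asymptotic inference for nearly nonstationary AR(1) processes'', \emph{Annals of Statistics}, 15, 1050--1063.
\item Cherubini U., Gobbi F., Mulinacci S. (2016): \emph{Convolution Copula Econometrics}, Springer.
\item Cherubini U., Mulinacci S., Romagnoli S. (2011): ``A copula-based model of speculative price dynamics in discrete time'', \emph{Journal of Multivariate Analysis}, 102, 1047--1063.
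\item Dickey D.A., Fuller W.A. (1979): ``Distribution of the estimators for autoregressive time series with a unit root'', \emph{Journal of the American Statistical Association}, 74, 427--431.
\item Eberle A. (1999): \emph{Uniqueness and Non-Uniqueness of Semigroups Generated by Singular Diffusion Operators}, Springer.
\item Gobbi F. (2016): ``Convolution based unit root processes: a simulation approach'', \emph{International Journal of Statistics and Probability}, 5(6), 22--31.
\item Gobbi F., Mulinacci S. (2017a): ``Gaussian autoregressive process with dependent innovations. Some asymptotic results'', arXiv:1704.03262.
\item Gobbi F., Mulinacci S. (2017b): ``$\beta$-mixing and moments properties of a non-stationary copula-based Markov process'', arXiv:1704.01458.
\item Gobbi F., Mulinacci S. (2020): ``Mixing and moments properties of a non-stationary copula-based Markov process'', \emph{Communications in Statistics. Theory and Methods}, 49, 4559--4570.
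\item Hall P., Heyde C.C. (1980): \emph{Martingale Limit Theory and Its Application}, Academic Press.
\item Jacod J., Shiryaev A.N. (2003): \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer.
\item Jourdain B., Malrieu F. (2008): ``Propagation of chaos and Poincar\'e inequalities for a system of particles interacting through their cdf'', \emph{Annals of Applied Probability}, 18, 1706--1736.
\item Jourdain B., Reygner J. (2013): ``Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation'', \emph{Stochastic Partial Differential Equations: Analysis and Computations}, 1, 455--506.
\item Kurtz T.G., Protter P. (1991): ``Weak limit theorems for stochastic integrals and stochastic differential equations'', \emph{Annals of Probability}, 19, 1035--1070.
\item Matsumura A., Yoshida N. (2012): ``Asymptotic behavior of solutions to the Cauchy problem for the scalar viscous conservation law with partially linearly degenerate flux'', \emph{SIAM Journal on Mathematical Analysis}, 44, 2526--2544.
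\item Panov E.Yu. (2022): ``On the structure of weak solutions to the Riemann problem for degenerate nonlinear diffusion equation'', arXiv:2210.16546.
\item Pazy A. (1971): ``Asymptotic behavior of contractions in Hilbert space'', \emph{Israel Journal of Mathematics}, 9, 235--240.
\item Phillips P.C.B. (1987): ``Towards a unified asymptotic theory for autoregression'', \emph{Biometrika}, 74, 535--547.
\item R\"uschendorf L. (2009): ``On the distributional transform, Sklar's theorem, and the empirical copula process'', \emph{Journal of Statistical Planning and Inference}, 139, 3921--3927.
\item Stein C. (1986): \emph{Approximate Computation of Expectations}, Institute of Mathematical Statistics.
\item Stolyar A.L. (2023): ``Large-scale behavior of a particle system with mean-field interaction: traveling wave solutions'', \emph{Advances in Applied Probability}, 55, 245--274.
\end{list}

\end{document}
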